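# Nonparametric Calibration of Conjunctive Items from a DINA Test of Logarithmic Length

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Lim and Drasgow (2017) proved that the q-vector of a new item can be estimated consistently when the assessment test distinguishes all $2^K$ attribute patterns and its length grows faster than the logarithm of the sample size. We retain their model: local independence, a positive probability for every pattern, and success probabilities bounded away from .5 on the side of the ideal response. We first show that no relation between test length and sample size is needed. For conjunctive items whose success probabilities may vary across examinees, a growing test permits consistent calibration if and only if the columns of its recurring q-vectors form an antichain. We then show that a fixed test suffices when the assessment items follow the DINA model with unknown parameters. The shortest such test that calibrates every conjunctive new item has $\log_2K+\frac12\log_2\log_2K+O(1)$ items. Its length is found to within one item for $K\ge127$, and exactly for almost all $K$. The estimator has a closed form and a finite-sample error bound.

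**KEYWORDS** Cognitive diagnosis; online calibration; Q-matrix; Sperner's theorem

## Introduction

Cognitive diagnosis describes an examinee by the mastery or nonmastery of $K$ attributes. The Q-matrix (Tatsuoka, 1983) links these attributes to the items, and every item added to a bank needs a row, or q-vector, of its own. In calibration, $I$ examinees answer the new item together with $J$ assessment items whose q-vectors are known. A basic design question is how much the assessment test must contain.

Lim and Drasgow (2017) classified the examinees and then chose the q-vector whose ideal responses were closest to the observed responses in Hamming distance. Their Theorem 2 establishes consistency when every two attribute patterns are distinguished by a fixed fraction of the items and $J/\log I\to\infty$. Under these conditions all examinees are classified correctly at once (Wang & Douglas, 2015). For conjunctive tests, the first condition requires single-attribute items for all $K$ attributes.

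Chen, Liu, and Ying (2015) developed likelihood-based calibration for the DINA model with known parameters for the operational items. Gu and Xu (2023) and Cui, Liu, and Xu (2025) obtained consistency under weaker conditions for joint estimation and for nonparametric classification, respectively. Both studies let the test length diverge.

Identifiability theory treats tests of fixed length. Xu and Shang (2018) and Gu (2025) identified the Q-matrix under general response models. Their conditions include two single-attribute items per attribute, and hence at least $2K$ items.

The closest work without single-attribute items concerns models with two parameters per item. Gu and Xu (2020) gave conditions for identifying item parameters and grouped pattern proportions when a known Q-matrix leaves some patterns indistinguishable. Lin and Xu (2026) characterized identifiability of the Q-matrix in noise-free Boolean factor models and gave sufficient conditions for noisy ones, including the DINA model. We know of no earlier determination of the shortest test that calibrates a new item.

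This study obtains two results under assumptions A1–A4 of Lim and Drasgow, which are restated in Appendix A.

1. Their growth condition can be deleted. Their condition on the test can be replaced by a weaker one, which is necessary and sufficient for conjunctive tests and monotone new items when success probabilities may vary across examinees (Theorem 1).
2. Suppose the assessment items are DINA items with unknown parameters. Let $J^*(K)$ be the length of the shortest test that calibrates every conjunctive new item, with no parametric model for that item, and put
$$\sigma(K)=\min\Big\{J:\binom{J}{\lfloor J/2\rfloor}\ge K\Big\}.$$
Then $\sigma(K)\le J^*(K)\le\sigma(K)+1$ for $K\ge127$, and $J^*(K)=\sigma(K)$ for a set of $K$ of density one (Theorem 3).

We first describe the models, the estimator, and an example. After a discussion, Appendix A proves the two results. Appendix B treats other kinds of new items and shows that at least $K$ items are needed if the assessment items follow the G-DINA model.

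## Cognitive diagnosis models

Let $\alpha_i\in\{0,1\}^K$, $K\ge2$, be the pattern of examinee $i$, with population distribution $p$. Write $\mathbf 1$ and $\mathbf 0$ for full and zero mastery, and $\mathbf u_k$ for the pattern that lacks attribute $k$ only. The assessment items are $j=1,\dots,J$, and the new item is $j=0$. Responses $Y_{ij}$ are binary, with success probabilities $\theta_{ij}(\alpha)=P(Y_{ij}=1\mid\alpha_i=\alpha)$.

Each item has an ideal response function $\eta_j:\{0,1\}^K\to\{0,1\}$. We call this function the *type* of the item. The item is *conjunctive* if
$$\eta_j(\alpha)=\prod_k\alpha_k^{q_{jk}}.$$
A conjunctive item is a DINA item (Junker & Sijtsma, 2001) if its success probability is a constant $c_j$ where $\eta_j=1$ and a constant $g_j$ elsewhere. In the G-DINA model (de la Torre, 2011), the success probability is an arbitrary function of the required attributes.

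The assessment types are known. The type $h=\eta_0$ of the new item is an unknown member of a known family $\mathcal H$, and its q-vector $\mathbf q(h)$ marks the attributes on which $h$ depends. The family of conjunctive types with nonzero q-vectors is $\mathcal H_\wedge$. This setting includes the conjunctive, disjunctive, and compensatory rules of Lim and Drasgow whenever the rule is not constant. A constant rule carries no information about the q-vector.

## Calibration of a new item

A set of types divides the patterns into *classes*, two patterns sharing a class when all these types agree on them. The set *separates* $\mathcal H$ if, whenever $h,h'\in\mathcal H$ have different q-vectors, there is a class on which one is identically 1 and the other identically 0.

### The q-vector estimator

Given weights $\hat W_{iC}$ for a class $C$, choose $b\in\{0,1\}$ to minimize the weighted Hamming distance $\sum_i\hat W_{iC}|Y_{i0}-b|$. This gives the vote
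$$\hat b_C=\mathbb 1\Big\{\sum_i\hat W_{iC}\big(Y_{i0}-\tfrac12\big)>0\Big\}.\tag{1}$$
Let $\hat h$ be any member of $\mathcal H$ that takes the value $\hat b_C$ somewhere in each class $C$, or an arbitrary member if there is none. Put $\hat{\mathbf q}=\mathbf q(\hat h)$.

For a long test, estimate each examinee's ideal response to each type in the set by a majority vote over the items of that type. Let $\hat W_{iC}$ be 1 if these estimates are the ideal responses of $C$, and 0 otherwise.

### Weights for a short test

For a test of conjunctive items, let $T_k=\{j:q_{jk}=0\}$ be the set of items that do not require attribute $k$. We use designs with the following property.

**Design condition.** The sets $T_1,\dots,T_K$ are distinct and have a common size $n\ge1$, and $J\ge2n+3$. For each item $j$ there are $k,l$ such that $T_k$, $T_l$, and $\{j\}$ are pairwise disjoint.

Let $Y$ and $\tilde Y$ be the response vectors of two different examinees, and let $\langle\cdot\rangle$ denote the average over all ordered pairs. Put $\Pi_S=\prod_{t\in S}(Y_t-\tilde Y_t)$.

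*Step 1.* For each $j$, fix a set $S$ of $2n+2$ other assessment items. Let $\hat c_j$ be the larger root of the quadratic
$$\hat f_j(x)=\big\langle\Pi_S\,(Y_j-x)(\tilde Y_j-x)\big\rangle.$$

*Step 2.* For each $j$, take $k,l$ from the design condition. Put $S'=T_k\cup T_l$ and fix an assessment item $r\notin S'\cup\{j\}$. Set
$$\hat V=\Pi_{S'}(\hat c_r-Y_r)(\hat c_r-\tilde Y_r),\qquad \hat g_j=\langle\hat VY_j\rangle/\langle\hat V\rangle.$$
In both steps, estimates are truncated to $[0,1]$ and set to 0 if undefined.

*Step 3.* For each $k$, fix an assessment item $r\notin T_k$ and set
$$\hat W_{ik}=(\hat c_r-Y_{ir})\prod_{j\in T_k}(Y_{ij}-\hat g_j).$$
Let $\hat q_k=1-\hat b_k$, where $\hat b_k$ is the vote (1) with these weights.

The procedure has no tuning constants and runs in time polynomial in $I$, $J$, and $K$.

Several of its ingredients are borrowed. Centering responses at item parameters is the T-matrix device of Liu, Xu, and Ying (2013) and Xu and Zhang (2016). Signed weights were used to correct for misclassification by Bolck, Croon, and Hagenaars (2004). Step 1 extends the moment solution of the two-class model (Anderson, 1954), and products of paired differences are the transvectants of invariant theory (Olver, 1999).

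### An illustrative example

Let $K=8$, $J=7$, and $n=2$. Take $T_1,\dots,T_8$ to be
$$\{1,2\},\{2,3\},\{3,4\},\{4,5\},\{5,6\},\{6,7\},\{7,1\},\{1,3\}.$$
Seven responses cannot identify one of 256 patterns. However, only $\mathbf u_1$ masters items 1 and 2 without mastering item 3. Hence $(c_3-Y_3)(Y_1-g_1)(Y_2-g_2)$ has conditional mean zero at every other pattern. A conjunctive new item requires attribute 1 exactly when examinees with pattern $\mathbf u_1$ tend to fail it, and this is what the vote measures.

Table 1 shows the bounds that Theorem 3 gives for several values of $K$.

**Table 1.** Bounds on the shortest test length $J^*(K)$.

| $K$ | 8 | 20 | 100 | 300 | 1000 | 5000 |
|---|---|---|---|---|---|---|
| Lower bound | 5 | 6 | 9 | 11 | 13 | 15 |
| Upper bound | 7 | 7 | 10 | 11 | 13 | 15 |

## Discussion

Calibrating a conjunctive item requires information about the $K$ patterns $\mathbf u_k$, and it requires this information only in the aggregate. For that reason a DINA test can be exponentially shorter than one that classifies examinees.

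The results also provide a check on existing tests. In the fraction subtraction Q-matrix used by Lim and Drasgow, every item that requires attribute 3 also requires attribute 2. By Theorem 1, no number of parallel forms of that test can calibrate every conjunctive new item under A1–A4.

The sample size is governed by $\gamma$, the smallest probability among $\mathbf 0,\mathbf 1,\mathbf u_1,\dots,\mathbf u_K$. Since $K\le1/\gamma$, Theorem 2 shows that our designs need a sample polynomial in $1/\gamma$ when the margin in A3 is fixed.

Some polynomial dependence on $1/\gamma$ is unavoidable, even if all patterns are observed. Suppose $p(\mathbf u_k)=\gamma$, and consider DINA items with the same parameters and q-vectors $\mathbf 1$ and $\mathbf u_k$. They can be coupled to give identical data unless some examinee has pattern $\mathbf u_k$. The two error probabilities of any estimator therefore sum to at least $1-I\gamma$.

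If attributes are independent given a common mastery probability that is uniform on $(0,1)$, then $\gamma=1/\{K(K+1)\}$ and polynomially many examinees suffice. If all patterns are equally likely, every method needs exponentially many examinees to handle all q-vectors.

Three limitations remain. The short designs use items that require many attributes. The constants and exponents in Theorem 2 are too conservative for planning a study. Finally, we have not determined the exact value of $J^*(K)$ for the exceptional $K$ in Theorem 3.

## Appendix A
## Consistency and the shortest assessment test

We use the following assumptions.

**A1.** Given $\alpha_i$, the responses $Y_{i0},\dots,Y_{iJ}$ are independent.

**A2.** Examinees are independent, and each $\alpha_i$ has distribution $p$.

**A3.** There is $\delta\in(0,\frac12)$ such that, for all $i$ and all $j\ge0$, $\theta_{ij}(\alpha)\ge\frac12+\delta$ if $\eta_j(\alpha)=1$ and $\theta_{ij}(\alpha)\le\frac12-\delta$ otherwise.

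**A4.** $p(\alpha)>0$ for every $\alpha$.

**B.** For $j\ge1$, $\theta_{ij}(\alpha)=c_j$ if $\eta_j(\alpha)=1$ and $\theta_{ij}(\alpha)=g_j$ otherwise. The constants $c_j,g_j$ are unknown.

A1–A4 are the model assumptions of Lim and Drasgow, with the new item included explicitly in A1. That inclusion is not used in Theorem 1(a). Assumption B is used only for fixed tests, and it does not restrict the new item.

An estimator is *consistent* if $P\{\hat{\mathbf q}=\mathbf q(h)\}\to1$ for every $h\in\mathcal H$ and all $p$ and $\theta$ allowed by the assumptions in force. The columns of a binary matrix form an *antichain* if no column is entrywise at most another.

Three propositions precede the theorems. The first reduces calibration to getting the votes right.

**Proposition 1.** *Suppose the types separate $\mathcal H$. If $\hat b_C$ equals the value of $h$ on every class $C$ on which $h$ is constant, then $\hat{\mathbf q}=\mathbf q(h)$.*

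*Proof.* The true $h$ is eligible as $\hat h$, because it takes both values on every other class. Any $h'$ with a different q-vector is identically $1-\hat b_C$ on some class $C$, so it is not eligible. □

**Proposition 2.** *A set of conjunctive types separates $\mathcal H_\wedge$ if and only if the columns of its Q-matrix form an antichain.*

*Proof.* Suppose the columns form an antichain. For each $l\ne k$, some row requires $l$ but not $k$. Thus every pattern in the class of $\mathbf u_k$ has all attributes other than $k$. Some row requires $k$, so $\mathbf 1$ is not in that class. Hence $\{\mathbf u_k\}$ is a class. A conjunctive type has the value $1-q_k$ there, which gives separation.

Conversely, suppose column $l$ is at most column $k$. Then $\mathbf u_k$ shares a class with the pattern lacking exactly $k$ and $l$. The types with q-vectors $\mathbf 1$ and $\mathbf u_k$ differ only at $\mathbf u_k$, so they are not separated. □

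The next proposition gives the identities behind Steps 1–3. Write $d_j=c_j-g_j\ge2\delta$ and $d_S=\prod_{j\in S}d_j$, and put
$$\gamma=\min\{p(\mathbf 0),p(\mathbf 1),p(\mathbf u_1),\dots,p(\mathbf u_K)\},\qquad a=(2\delta)^J\gamma^2.$$
Let $f_j=E\hat f_j$. Let $V$ and $W_{ik}$ denote $\hat V$ and $\hat W_{ik}$ with the true parameters in place of the estimates.

**Proposition 3.** *Assume A1–A4 and B for a conjunctive test that satisfies the design condition. Then:*

*(a) $f_j(x)=\kappa(c_j-x)(b-x)$ for numbers $\kappa,b$ with $2a\le\kappa(c_j-b)\le\kappa\le1$.*

*(b) $E[V(Y_j-g_j)]=0$ and $|EV|\ge2a$.*

*(c) $E[W_{ik}\mid\alpha_i]=d_rd_{T_k}\mathbb 1\{\alpha_i=\mathbf u_k\}$.*

*Proof.* Let $M(\alpha)=\{j\ge1:\eta_j(\alpha)=1\}$. Then $M(\mathbf 1)$ is the whole test, and otherwise $M(\alpha)=\bigcap_{k:\alpha_k=0}T_k$. Thus $M(\mathbf u_k)=T_k$, and all remaining patterns have $|M(\alpha)|<n$. Also $M(\mathbf 0)=\emptyset$, because two of the $T_k$ are disjoint.

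For any set $S$ of assessment items, local independence gives
$$E[\Pi_S\mid\alpha,\tilde\alpha]=d_S\prod_{t\in S}\{\eta_t(\alpha)-\eta_t(\tilde\alpha)\}.\tag{2}$$
This vanishes unless each item of $S$ lies in exactly one of $M(\alpha)$ and $M(\tilde\alpha)$. In that case it equals $(-1)^{|S\cap M(\tilde\alpha)|}d_S$.

(a) Here $|S|=2n+2$, so two patterns other than $\mathbf 1$ cannot cover $S$. In a contributing pair, one pattern is $\mathbf 1$ and the other belongs to $F=\{\alpha:M(\alpha)\cap S=\emptyset\}$. The sign is positive because $|S|$ is even. Since $j\notin S$, the stated factorization holds with
$$\kappa=2d_S\,p(\mathbf 1)P(F),\qquad b=P(Y_j=1\mid F).$$
We have $\kappa=E\Pi_S\le1$ and $c_j-b\le1$. Moreover,
$$\kappa(c_j-b)=2d_Sd_j\,p(\mathbf 1)\,P\{\alpha\in F,\ j\notin M(\alpha)\}\ge2(2\delta)^{2n+3}p(\mathbf 1)p(\mathbf 0)\ge2a.$$

(b) The factors for item $r$ multiply (2), taken over $S'$, by $d_r^2\{1-\eta_r(\alpha)\}\{1-\eta_r(\tilde\alpha)\}$. Hence neither pattern in a contributing pair is $\mathbf 1$. Since $|S'|=2n$, the sets $M(\alpha)$ and $M(\tilde\alpha)$ must both have size $n$ and must partition $S'$.

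All contributions therefore have the same sign $(-1)^n$. In each of them $j\notin M(\alpha)$, so $Y_j$ has conditional mean $g_j$. This proves the first claim. The pairs $(\mathbf u_k,\mathbf u_l)$ and $(\mathbf u_l,\mathbf u_k)$ contribute, so $|EV|\ge2(2\delta)^{2n+2}\gamma^2\ge2a$.

(c) The conditional mean is $d_rd_{T_k}\mathbb 1\{T_k\subseteq M(\alpha_i),\ r\notin M(\alpha_i)\}$. Only $\mathbf u_k$ satisfies both requirements. □

We now consider long tests, for which B is not assumed. A type is *recurring* in an infinite sequence of items if it occurs infinitely often.

**Theorem 1.** *Assume A1–A4.*

*(a) Suppose $m$ types separate $\mathcal H$ and each occurs at least $N$ times in the test. Let $\rho$ be the smallest class probability. If $N\ge\log\{m/(\rho\delta)\}/(2\delta^2)$, the majority-vote estimator satisfies*
$$P\{\hat{\mathbf q}\ne\mathbf q(h)\}\le2^{\min(m,K)}\exp(-I\rho^2\delta^2/2).$$

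*(b) Let the test consist of the first $J$ items of an infinite sequence. If the recurring types separate $\mathcal H$, the estimator based on them is consistent as $I,J\to\infty$ at any rates.*

*(c) In the setting of (b), suppose the assessment items are conjunctive and the members of $\mathcal H$ are nondecreasing. If the recurring types do not separate $\mathcal H$, no estimator is consistent along any sequence $(I,J)$.*

*Proof.* (a) By Hoeffding's inequality and a union bound, the probability that some majority vote of examinee $i$ is wrong is at most $me^{-2N\delta^2}\le\rho\delta$.

Let $h$ be constant on $C$. Put $X_i=\pm\hat W_{iC}(Y_{i0}-\frac12)$, with the plus sign if $h=1$ on $C$. If $\hat W_{iC}$ were replaced by $\mathbb 1\{\alpha_i\in C\}$, the mean would be at least $\rho\delta$. The replacement changes $X_i$ by at most $\frac12$, and only when a majority vote is wrong. Thus $EX_i\ge\rho\delta/2$.

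The $X_i$ are independent and lie in $[-\frac12,\frac12]$, so $P(\sum_iX_i\le0)\le\exp(-I\rho^2\delta^2/2)$. There are at most $2^{\min(m,K)}$ classes, and Proposition 1 applies.

(b) The hypothesis of (a) holds for all large $J$.

(c) Let $h,h'$ have different q-vectors and not be separated. Each class of the recurring types has a least pattern, namely the entrywise maximum of the recurring q-vectors that its members master, or $\mathbf 0$ if there are none. If $h$ and $h'$ disagreed throughout a class, one of them would equal 1 at the least pattern. It would then be identically 1 on the class and the other identically 0, which is excluded. Hence each class $C$ contains a pattern $\alpha_C$ with $h(\alpha_C)=h'(\alpha_C)$.

We construct one model for $h$ and one for $h'$. In both, each other pattern of $C$ has probability $x\,p(\alpha_C)$ for a small $x>0$, and the recurring items have the same DINA parameters.

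Let $Z$ collect the responses to the new item and to the finitely many nonrecurring items. Fix $\delta$, and call a product law for $Z$ *admissible* at a pattern if it obeys A3 there. For $\alpha\in C\setminus\{\alpha_C\}$, choose admissible laws $\mu_\alpha$ under $h$ and $\mu'_\alpha$ under $h'$.

The admissible laws at $\alpha_C$ are the same under $h$ and $h'$. They span all signed measures on the values of $Z$, because each coordinate can take two different success probabilities. Their convex hull therefore has a point $\nu$ that is interior among measures of total mass one. For small $x$, the hull also contains
$$\nu_1=\nu+x\sum_{\alpha\in C\setminus\{\alpha_C\}}(\mu'_\alpha-\mu_\alpha).$$
Give $\alpha_C$ the law $\nu_1$ under $h$ and the law $\nu$ under $h'$. Then $Z$ has the same law given $C$ in both models. The recurring responses depend on the pattern only through its class, so the complete data have the same law in both models.

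The laws $\nu$ and $\nu_1$ are finite mixtures of admissible product laws. They can be realized by drawing the probabilities $\theta_{ij}(\alpha_C)$ at random, independently across examinees, and each realization satisfies A1–A4. By bounded convergence, a consistent estimator would converge to $\mathbf q(h)$ in the first mixture and to $\mathbf q(h')$ in the second. This is impossible. □

Under Lim and Drasgow's condition A6, every two patterns are distinguished by more than $\lambda J$ items, for some $\lambda>0$. There are at most $2^{2^K}$ types, so the types that occur more than $\lambda J/2^{2^K}$ times have singleton classes and separate every $\mathcal H$. Part (a) thus yields the conclusion of their Theorem 2, for our estimator, without their growth condition A5. For $\mathcal H_\wedge$, parts (b) and (c) together with Proposition 2 give the antichain criterion. Part (c) uses the freedom in A3 to let success probabilities vary across examinees.

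We turn to tests of fixed length.

**Theorem 2.** *Assume A1–A4 and B for a conjunctive test that satisfies the design condition, and let $h\in\mathcal H_\wedge$. For $I\ge2$, the estimator of Steps 1–3 satisfies*
$$P\{\hat{\mathbf q}\ne\mathbf q(h)\}\le2(5J+K)\exp\Big\{-\frac{I(2\delta)^{6J}\gamma^{12}}{2646\,J^2}\Big\}.$$

*Proof.* Hoeffding (1963) showed that, for i.i.d. observations and a kernel $\phi$ with values in $[-1,1]$,
$$P(|\langle\phi\rangle-E\phi|\ge\epsilon)\le2\exp(-\lfloor I/2\rfloor\epsilon^2/2)\le2\exp(-I\epsilon^2/6).$$
For each $j$, apply this to the five kernels
$$\Pi_S,\quad\Pi_S(Y_j+\tilde Y_j)/2,\quad\Pi_SY_j\tilde Y_j,\quad V,\quad V(Y_j-g_j).$$
His inequality for independent variables gives the same bound for the $K$ averages $I^{-1}\sum_iW_{ik}(Y_{i0}-\frac12)$. Outside an event of probability at most $2(5J+K)e^{-I\epsilon^2/6}$, all these averages are within $\epsilon$ of their means. Assume that they are, and let $\epsilon\le a^3/(21J)$.

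Put $v=10\epsilon/a$ and $\Delta=\kappa(c_j-b)$. Then $v\le a\le\Delta/2$, and Proposition 3(a) gives
$$f_j(c_j+v)\ge\Delta v\ge20\epsilon,\qquad f_j(c_j-v)=-v(\Delta-\kappa v)\le-10\epsilon.$$
For $|x|\le2$ we have $|\hat f_j(x)-f_j(x)|\le\epsilon(1+|x|)^2\le9\epsilon$. The leading coefficient of $\hat f_j$ is at least $2a-\epsilon>0$. Its larger root therefore lies between $c_j-v$ and $c_j+v$, so
$$|\hat c_j-c_j|\le10\epsilon/a.\tag{3}$$

All factors of $V$ and $\hat V$ lie in $[-1,1]$, so $|\hat V-V|\le20\epsilon/a$. By Proposition 3(b),
$$|\langle\hat V(Y_j-g_j)\rangle|\le21\epsilon/a,\qquad|\langle\hat V\rangle|\ge2a-21\epsilon/a\ge a.$$
It follows that
$$|\hat g_j-g_j|\le21\epsilon/a^2.\tag{4}$$

The bounds (3) and (4) are both at most $a/J$. Thus $|\hat W_{ik}-W_{ik}|\le(n+1)a/J\le a/2$. By A1, A3, and Proposition 3(c), the mean of $W_{ik}(Y_{i0}-\frac12)$ is positive if $q_k=0$ and negative if $q_k=1$. Its absolute value is at least $(2\delta)^{n+1}\gamma\delta\ge a$, since $\gamma\le\frac12$.

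Sampling error and estimated weights together shift the average by at most $\epsilon+a/4<a$. Every vote is therefore correct. Taking $\epsilon=a^3/(21J)$ gives the bound. □

We can now prove the main result. Let $J^*(K)$ be the least $J$ for which some test of $J$ conjunctive items admits an estimator that is consistent for $\mathcal H_\wedge$, under A1–A4 and B, as $I\to\infty$. Put
$$\tau(K)=\min\Big\{J\ge5:\binom{J}{\lfloor(J-3)/2\rfloor}\ge K\Big\}.$$

**Theorem 3.** *For $K\ge5$,*
$$\sigma(K)\le J^*(K)\le\tau(K).$$
*For $K\ge127$, $\tau(K)\le\sigma(K)+1$. The proportion of $K\le x$ with $J^*(K)\ne\sigma(K)$ is $O(1/\log x)$. In particular,*
$$J^*(K)=\log_2K+\tfrac12\log_2\log_2K+O(1).$$
*The lower bound holds even if all $c_j$ and $g_j$ are known and the new item is a monotone G-DINA item.*

*Proof.* For the lower bound, suppose column $l$ of the Q-matrix is at most column $k$, with $l\ne k$. Let $\mathbf w$ lack exactly the attributes $k$ and $l$. The patterns $\mathbf u_k$ and $\mathbf w$ then have the same law of assessment responses. Consider the two models in Table A1, with $x>0$ small and equal positive probabilities for all unlisted patterns.

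**Table A1.** Two indistinguishable models.

| q-vector | $p(\mathbf u_k)$ | $p(\mathbf w)$ | $\theta_0(\mathbf 1)$ | $\theta_0(\mathbf u_k)$ | $\theta_0$ elsewhere |
|---|---|---|---|---|---|
| $\mathbf u_k$ | $x$ | $4x$ | .8 | .8 | .2 |
| $\mathbf 1$ | $3x$ | $2x$ | .8 | .4 | .2 |

Both new items are monotone G-DINA items that satisfy A3. In both models the event $\alpha\in\{\mathbf u_k,\mathbf w\}$ has probability $5x$, and its intersection with $\{Y_0=1\}$ has probability $1.6x$. The data therefore have the same law, and no estimator is consistent.

Consequently the columns must form an antichain. By Sperner's (1928) theorem, an antichain of subsets of a $J$-element set has at most $s_J=\binom J{\lfloor J/2\rfloor}$ members. Hence $J\ge\sigma(K)$.

For the upper bound, let $J=\tau(K)$ and $n=\lfloor(J-3)/2\rfloor$. We have $J\le K$, since $\binom K{\lfloor(K-3)/2\rfloor}\ge K$. Choose $K$ distinct $n$-subsets of $\{1,\dots,J\}$ that include the $J$ cyclic intervals of length $n$. For each $j$, the intervals $\{j+1,\dots,j+n\}$ and $\{j+n+1,\dots,j+2n\}$, taken modulo $J$, are disjoint and avoid $j$. The design condition holds, and Theorem 2 gives consistency.

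It remains to compare the two bounds. With $t_J=\binom J{\lfloor(J-3)/2\rfloor}$,
$$\frac{t_{2m+1}}{s_{2m}}=\frac{m(2m+1)}{(m+1)(m+2)},\qquad\frac{t_{2m+2}}{s_{2m+1}}=\frac{m(2m+2)}{(m+2)(m+3)}.$$
Both ratios exceed 1 for $m\ge5$. Since $s_9=126$, every $K\ge127$ has $\sigma(K)\ge10$, and hence $\tau(K)\le\sigma(K)+1$.

If $\sigma(K)=J\ge5$, the bounds coincide unless $t_J<K\le s_J$. The ratio $t_J/s_J$ equals $m/(m+2)$ for $J=2m+1$ and $m(m-1)/\{(m+1)(m+2)\}$ for $J=2m$. Thus $s_J-t_J=O(s_J/J)$. Because $\frac32\le s_{J+1}/s_J\le2$, summing over $J\le\sigma(x)$ shows that $O(x/\log x)$ integers $K\le x$ are exceptional. The asymptotic formula follows because $s_J$ is of order $2^J/\sqrt J$. □

## Appendix B
## Other response models

The same test calibrates new items that violate A3. Examples are reduced RUM items with penalties below 1 and compensatory RUM items with nonzero slopes on their required attributes.

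**Corollary 1.** *Assume A1, A2, A4, and B for a conjunctive test that satisfies the design condition, and assume A3 for the assessment items only. Suppose the new item has the same response function $\theta_0$ for all examinees, and that $\theta_0(\mathbf u_k)\ne\theta_0(\mathbf 1)$ exactly when $q_k=1$. Then $\mathbf q$ can be estimated consistently as $I\to\infty$.*

*Proof.* The derivation of (3) and (4) does not involve the new item, and it shows that $\hat c_j$ and $\hat g_j$ have errors $O_P(I^{-1/2})$. By Proposition 3(c), the ratio $\sum_i\hat W_{ik}Y_{i0}/\sum_i\hat W_{ik}$ estimates $\theta_0(\mathbf u_k)$ at the same rate.

Only $\mathbf 1$ masters more than $n$ items. Hence the weights $\prod_{j\in T}(Y_{ij}-\hat g_j)$, for any set $T$ of $n+1$ items, estimate $\theta_0(\mathbf 1)$ in the same way. Set $\hat q_k=1$ when the two estimates differ by more than $I^{-1/4}$. □

Disjunctive and other rules also admit tests of logarithmic length when they involve a bounded number of attributes. The design below is the standard random construction of the disjunct matrices introduced by Kautz and Singleton (1964).

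**Proposition 4.** *Assume A1–A4 and B. If a set of nonconstant types separates $\mathcal H$ and each type occurs three times, there is an estimator that is consistent as $I\to\infty$. In particular, for $1\le s<K$, a test of at most $3\lceil e(s+1)^2\log K\rceil$ DINA items suffices for the family of all types that depend on at most $s$ attributes.*

*Proof.* Let $j,r,t$ be three items of one type, and let $\pi=P(\eta_j=1)\in(0,1)$. By (2),
$$E[\Pi_{\{r,t\}}(Y_j-x)(\tilde Y_j-x)]=2d_rd_t\pi(1-\pi)(c_j-x)(g_j-x).$$
The roots of the sample version are therefore consistent for $c_j$ and $g_j$.

Take one item of each type. Let $W_{iC}$ be the product of $Y_{ij}-g_j$ over those with $\eta_j=1$ on $C$ and of $c_j-Y_{ij}$ over the others. Its conditional mean is a positive constant times $\mathbb 1\{\alpha_i\in C\}$. With estimated parameters inserted, the law of large numbers and Proposition 1 give consistency.

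For the second claim, draw $\lceil e(s+1)^2\log K\rceil$ rows whose entries independently equal 1 with probability $1/(s+1)$. A row requires a given attribute and none of $s$ given others with probability at least $1/\{e(s+1)\}$. There are fewer than $K^{s+1}$ such requirements, so by a union bound some matrix meets them all. Discard its zero rows.

Let $\alpha$ have at most $s$ zeros, and let $\beta$ be in its class. If $\alpha_k=1$, some row requiring $k$ is mastered by $\alpha$, so $\beta_k=1$. Thus $\beta\ge\alpha$, and exchanging their roles gives $\beta=\alpha$.

Finally, the difference of two distinct types in the family is a nonzero multilinear polynomial of degree at most $s$ in the variables $1-\alpha_k$. Choose a monomial with nonzero coefficient that is minimal under inclusion, and set exactly its variables to 1. This gives a pattern with at most $s$ zeros at which the two types differ. That pattern forms a class, so the family is separated. □

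The last result shows that logarithmic length is lost if B is relaxed to the G-DINA model.

**Proposition 5.** *Suppose the assessment items are conjunctive G-DINA items, and assume A1–A4. If $J<K$, no estimator is consistent for $\mathcal H_\wedge$ as $I\to\infty$, even when the assessment parameters are known.*

*Proof.* Choose the free success probabilities of the assessment items to be algebraically independent over the rationals, within the ranges allowed by A3. Let $\mathbf v_\alpha\in\mathbb R^{2^J}$ be the law of the assessment responses given $\alpha$.

A subfamily of these vectors is linearly dependent exactly when its relevant minors vanish identically as polynomials in the parameters. Adding a fixed vector modulo 2 to all patterns only permutes the parameters, so it preserves minimal dependent subfamilies. Such a subfamily exists because $2^K>2^J$, and after a translation it contains $\mathbf v_{\mathbf u_1}$. Hence
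$$\mathbf v_{\mathbf u_1}=\sum_{\alpha\ne\mathbf u_1}\beta_\alpha\mathbf v_\alpha$$
for some real numbers $\beta_\alpha$.

Let $p(\mathbf u_1)=x$, with the remaining mass spread equally. In the first model, the new item is a DINA item with q-vector $\mathbf u_1$ and success probabilities .8 and .2. In the second, lower $\theta_0(\mathbf u_1)$ to .2 and add $.6x\beta_\alpha/p(\alpha)$ to every other $\theta_0(\alpha)$.

For small $x$, the second item satisfies A3 with q-vector $\mathbf 1$. The sums $\sum_\alpha p(\alpha)\mathbf v_\alpha$ and $\sum_\alpha p(\alpha)\theta_0(\alpha)\mathbf v_\alpha$ are the same in both models, so the data have the same law. □
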